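# Smoothed HUM ascent for log-concave biomarkers: a nearly quadratic accuracy guarantee and its optimality under lattice hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biomarkers for an ordinal outcome are often combined by running a gradient method on a smoothed hyper-volume under the ROC manifold (HUM). The criterion is not concave, and we study how much accuracy is lost by not maximizing it globally. Let $h$ be the largest HUM of a linear combination. Suppose that the pooled biomarker distribution is log-concave, the number of categories is fixed, and their prevalences are bounded below. No model links the outcome to the biomarkers. We prove that gradient ascent, started from the solution of a linear program, loses at most $O\{(1-h)^2\log^2(e/(1-h))\}+\varepsilon$, in time polynomial in the number of biomarkers and in $1/\varepsilon$. For three or more categories the exponent 2 is optimal, under a standard assumption on the hardness of lattice problems. This holds even for normal biomarkers and for methods that return nonlinear scores. For two categories, normal pooled biomarkers and $h$ close to one, the same algorithm loses only $\varepsilon$. We also give unconditional lower bounds for statistical query algorithms.

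## 1 Introduction

A diagnostic score is commonly built as a linear combination of several biomarkers. For a binary outcome, the coefficients can be chosen to maximize the area under the ROC curve (AUC). This has been done under normality [2], empirically [3], and after sigmoid smoothing [4]. For $M$ ordered categories the corresponding criterion is the HUM, the probability that $M$ subjects, one from each category, are ranked correctly [5, 6, 7].

Maiti et al. [1] replaced the indicators in the empirical HUM by sigmoids with bandwidth $n^{-1/2}$, so that gradient methods apply. They observed that the computation becomes harder with more biomarkers and with more than two categories. They closed by suggesting that a fast global optimizer for the whole coefficient vector might improve their solutions. This raises two questions. How much could a global optimizer gain? Can a fast one exist?

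We answer both in the high-accuracy regime, for a fixed number of categories with prevalences bounded below. Let $h$ be the best linear HUM and $d$ the number of biomarkers.

1. If the pooled biomarker distribution is log-concave, a global optimizer gains at most order $(1-h)^2$ over suitably started gradient ascent, apart from a squared logarithm and sampling error (Theorems 1 and 2). The outcome may depend on the biomarkers in any way.
2. If $M\ge3$ and worst-case lattice problems are hard for quantum algorithms, no polynomial-time method can guarantee a loss of order $(1-h)^{2+\alpha}$ for any $\alpha>0$, even for normal biomarkers. In particular, there is no fast global optimizer (Theorem 3).
3. If $M=2$, the pooled distribution is normal and $h$ is close to one, the quadratic term is absent (Theorem 2). In this model the difficulty therefore begins at three categories.

Theorems 4 and 5 describe the cost of going below the quadratic loss for normal biomarkers.

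The results have a common explanation. Given the pooled distribution, the two-category AUC is linear in the outcome probabilities. Nonlinear terms in the HUM come from ties between non-adjacent categories and from simultaneous ranking errors. Their slope is roughly $1-h$, while the linear part has curvature of order one. They can therefore be worth about $(1-h)^2$, and a gain of nearly this size can be hidden from efficient algorithms.

Section 2 defines the criteria and describes their landscape. Section 3 reviews existing methods. Section 4 presents the algorithm and Section 5 the computational limits. Section 6 is a discussion, and the proofs are in the Appendix.

## 2 Methods

### 2.1 Hyper-volume under the ROC manifold

Let $X\in\mathbb R^d$, $d\ge2$, be the biomarker vector. Let $Y\in\{1,\dots,M\}$ be the category, with $\pi_j=P(Y=j)$. Let $X_1,\dots,X_M$ be independent, with $X_j$ distributed as $X$ given $Y=j$, and put $Z_j=X_{j+1}-X_j$.

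The HUM of a score $s:\mathbb R^d\to\mathbb R$ is $P\{s(X_1)<\dots<s(X_M)\}$. For linear scores write
$$D(\beta)=P(\beta^TZ_j>0\text{ for all }j),\qquad h=\max_{\|\beta\|=1}D(\beta)=D(\beta_0),$$
where $\beta_0$ is any unit maximizer. We normalize by $\|\beta\|=1$, so no coefficient needs to have a known sign.

### 2.2 Smoothed HUM

Let $g$ be the sigmoid function or the standard normal distribution function, and let $g_\lambda(x)=g(x/\lambda)$. The smoothed HUM is
$$D_\lambda(\beta)=E\prod_{j=1}^{M-1}g_\lambda(\beta^TZ_j).$$
Its sample version $\widehat D_\lambda$, the criterion of [1], averages the same product over all choices of one observation from each category. Let
$$G_\lambda(\beta)=(I-\beta\beta^T)\nabla D_\lambda(\beta)$$
be the gradient along the unit sphere, and define $\widehat G_\lambda$ likewise.

### 2.3 The landscape of the smoothed HUM

We use the following conditions.

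- **A1.** The pooled vector $X$ has a log-concave density.
- **A2.** $\pi_j\ge\pi_0>0$ for every $j$.
- **A3.** The eigenvalues of $\operatorname{Cov}(X)$ lie in $[1/2,2]$.

Condition A1 suits a population in which a continuum of severity is divided into grades. It places no restriction on $P(Y=j\mid X)$. Condition A3 is a normalization, which the algorithm arranges for itself.

Throughout, $c$ and $C$ are small and large positive constants that depend only on $M$ and $\pi_0$. Their values may change between occurrences. Put
$$\chi(x)=x\log(e/x)\quad(0<x\le1),$$
with $\chi(0)=0$ and $\chi(x)=1$ for $x>1$. This function is nondecreasing and concave, hence subadditive.

**Theorem 1 (Landscape).** *Assume A1–A3 and $1-h\le c$. Let $\beta$ be a unit vector and $r=\|\beta-\beta_0\|$.*

*(a) We have $r\le C\{1-D(\beta)\}^{1/2}$.*

*(b) If $r\le c$ and $0<\lambda\le1$, then*
$$\beta_0^TG_\lambda(\beta)\ge cr^2-Cr\{\chi(1-h)+\chi(\lambda)\},\qquad h-D(\beta)\le C\{r^2+\chi(1-h)^2\}.$$

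*If $M=2$ and $X$ is normal, the terms $\chi(1-h)$ may be deleted.*

Consequently, every stationary point of $D_\lambda$ on the sphere with HUM at least $1-c$ has HUM within $C\{\chi(1-h)^2+\chi(\lambda)^2\}$ of the global maximum. The constants do not depend on the dimension or on the bandwidth.

## 3 Existing Methods

### 3.1 Methods based on the ROC manifold

Parametric combination rules [2] require a model for each category. The min–max rule [9] uses only two summaries of the biomarkers. The Fréchet method [8] replaces the HUM by a bound made of adjacent AUCs, which is still not concave. The step-down algorithm used in [1] fits one coefficient at a time.

Das et al. [10] optimize all coefficients by pattern search, with a convergence theorem for convex objectives. Shin and Todorov [11] maximize a related pairwise criterion exactly by mixed integer programming, without a polynomial time bound. To our knowledge, none of these methods has a polynomial-time guarantee relative to $h$ under A1–A2.

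### 3.2 Agnostic classification

The closest theory concerns misclassification rates. For log-concave features, efficient algorithms come within a constant factor of the best error of a halfspace through the origin [12, 14]. A constant factor was recently obtained for three-class linear classifiers with normal features [15]. Factors approaching one, or small additive errors, are available for spherical or normal features, but the exponent of $d$ in the running time then grows [13, 16, 17].

Theorem 2 below attains the HUM error $1-h$ within a factor $1+O\{(1-h)\log^2(e/(1-h))\}$, apart from sampling error. The exponent in its running time is fixed.

Several of our tools are borrowed.

- The study of a sigmoid loss through two-dimensional marginals follows [14].
- The linear part of our decomposition is a monotone rank criterion in the sense of Cavanagh and Sherman [18].
- The starting value is a pairwise hinge rule, similar to buffered AUC maximization [28].
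- The dimension reduction in Theorem 5 follows [16].
- Hidden oscillating directions underlie the lower bounds of [19–23].

The new ingredients are the second-order analysis of the HUM and a three-category construction that matches it.

## 4 Gradient Algorithm for Optimization

Take $2n$ independent copies of $(X,Y)$, with $n\ge2$, and set $\lambda=n^{-1/2}$ as in [1].

**Step 1.** Standardize the biomarkers using the sample covariance matrix of the first $n$ observations. Use only the other $n$ observations from now on.

**Step 2.** Solve the linear program
$$\min_\beta\sum_{i:\,Y^{(i)}=1}\ \sum_{l:\,Y^{(l)}>1}\{\beta^T(X^{(i)}-X^{(l)})\}_+\quad\text{subject to}\quad\beta^T(\bar X_{Y>1}-\bar X_{Y=1})=1,$$
and rescale the solution to unit length.

**Step 3.** Repeat $n$ times the update
$$\beta\leftarrow\frac{\beta+\lambda\widehat G_\lambda(\beta)}{\|\beta+\lambda\widehat G_\lambda(\beta)\|}.$$

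**Step 4.** Return the result $\widehat\beta$ in the original coordinates. If a step is undefined, return any unit vector.

Each gradient takes $O(n^2+nd)$ operations, by a forward and a backward pass through the categories. The procedure therefore runs in time polynomial in $n$ and $d$. It needs no knowledge of $h$.

**Theorem 2 (Accuracy of gradient ascent).** *Under A1 and A2, with probability at least $0.9$,*
$$D(\widehat\beta)\ge h-C\chi(1-h)^2-C\,\frac{d\log n}{\sqrt n}.$$
*If $M=2$, $X$ is normal and $1-h\le c$, the term $\chi(1-h)^2$ may be deleted.*

## 5 Computational Limits

Let $\mathcal G_d(\eta)$ be the set of laws of $(X,Y)$ with $X\sim N(0,I_d)$, all $\pi_j\ge1/(2M)$, and $h\ge1-\eta$. In this section $\pi_0=1/(2M)$.

### 5.1 Polynomial-time methods

In the *continuous learning with errors* (CLWE) problem, one observes independent copies of $(V,\Theta)$ with $V\sim N(0,I_m)$. One must decide between two cases:

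- $\Theta$ is uniform on $[0,2\pi)$ and independent of $V$;
- $\Theta=\omega v^TV+\xi\pmod{2\pi}$, for an unknown unit vector $v$ and independent normal noise $\xi$.

We take $\omega=2\sqrt{2\pi m}$ and $\xi\sim N(0,2\log2)$. In the normalization of [19], the frequency is $2\sqrt m$ and the noise width is $(\log 2/\pi)^{1/2}$.

Bruna, Regev, Song and Tang [19] proved that a polynomial-time algorithm for this problem yields polynomial-time quantum algorithms that approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors. By *lattice hardness* we mean the standard assumption that no such quantum algorithms exist.

**Theorem 3 (The exponent 2 is optimal).** *Assume lattice hardness. Fix $M\ge3$, $\eta>0$, $\alpha>0$ and $K\ge0$. No algorithm running in time polynomial in $d$ and $1/\varepsilon$ returns, with probability at least $2/3$ for every law in $\mathcal G_d(\eta)$, an efficiently computable score whose HUM is at least*
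$$h-K(1-h)^{2+\alpha}-\varepsilon .$$
*In particular, no polynomial-time algorithm maximizes $\widehat D_{n^{-1/2}}$ over the unit sphere to within $n^{-1/2}$, with probability $0.9$, for samples of every size $n$ from every such law.*

### 5.2 The cost of further accuracy

A *statistical query* algorithm with tolerance $\tau$ adaptively chooses functions $\phi(x,y)\in[-1,1]$. For each one it receives a number within $\tau$ of $E\phi(X,Y)$ [24]. Tolerance $\tau$ corresponds to about $\tau^{-2}$ observations. The next result needs no complexity assumption.

**Theorem 4 (Statistical query bound).** *Let $M\ge3$, $0<\eta\le c$, let $k\ge1$ be an integer, and let $d\ge d_0(M,\eta,k)$. No algorithm making at most $\exp(c\sqrt d)$ queries of tolerance $d^{-k}$ returns, with probability $2/3$ for every law in $\mathcal G_d(\eta)$, a score with HUM at least $h-c\eta^2/k$.*

*If $M=3$ and $k\log(2k)\le c/\eta^2$, the same holds with $h-c\eta^2/\sqrt{k\log(2k)}$.*

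**Theorem 5 (Going below the quadratic loss).** *Let $0<\eta\le c$ and $0<\varepsilon\le\eta^2$ be given. There is an algorithm that, for every law in $\mathcal G_d(\eta)$, returns with probability at least $2/3$ a vector $\beta$ with $D(\beta)\ge h-\varepsilon$. Its running time is at most*
$$d^{\,C(\eta^2/\varepsilon)^2\log^3(1/\varepsilon)}\;2^{\mathrm{poly}(1/\varepsilon)}.$$

For three categories and $C\eta^3\le\varepsilon\le c\eta^2$, the exponents of $d$ in Theorems 4 and 5 both equal $(\eta^2/\varepsilon)^2$, up to logarithmic factors.

## 6 Discussion

For log-concave pooled biomarkers and high accuracy, these results support the criterion and the bandwidth proposed in [1], provided that all coefficients are updated together from a suitable start. A global search can add only a second-order amount. Under lattice hardness, no efficient method improves the exponent of that amount when $M\ge3$.

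The constants are not explicit, so Theorem 2 is informative only when $h$ is near one. Condition A1 excludes populations made of widely separated clusters. We do not know whether the squared logarithm is necessary, or how the constants should scale with $M$. The sampling term has not been optimized, and no numerical study is reported.

## Appendix

### A.1 Planar estimates

Assume A1–A3 and, without loss of generality, $EX=0$. For orthonormal $\beta,v$, let $f$ be the upper semicontinuous log-concave density of $(S,U)=(\beta^TX,v^TX)$. We use two standard facts [25, 26]:
$$f(s,u)\le Ce^{-c(|s|+|u|)},\tag{1}$$
and the density of $S$ at its $p$-quantile is at least $c\min(p,1-p)$.

By A2, the bound (1) also holds within each category. The following bounds therefore hold both for the pooled law and within each category. For integrable $\phi\ge0$, real $t$, integers $m\ge0$ and random variables $W\in[0,1]$,
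$$E[\phi(S+tU)(1+|U|)^m]\le C^{m+1}m!\int\phi,\tag{2}$$
$$E[W(1+|U|)]\le C\chi(EW).\tag{3}$$
For (2), integrate first in $s$. For (3), split at $|U|=C\log(e/EW)$.

**Lemma 1.** *There is a constant $c_0>0$ with the following properties whenever $a$ is the $p$-quantile of $S$ and $\pi_0\le p\le1-\pi_0$.*

*(i) The density of $S$ is at least $c$ on $[a-2c_0,a+2c_0]$. Also, $f\ge c$ on a disc of radius $c$ centred on the line $s=a$.*

*(ii) For $|s-a|\le c_0$ and every $\rho>0$,*
$$\int\sup_{|s'-s|\le\rho(1+|u|)}|f(s',u)-f(s,u)|\,(1+|u|)^4\,du\le C\rho.$$

*If $X$ is normal, (ii) holds for all $s$.*

*Proof.* The first claim follows from the two facts above, with $c_0$ small. Together with (1), it shows that each line $s=a\pm2c_0$ contains a segment of length $c$, inside $|u|\le C$, on which $f\ge c$. By log-concavity, $f\ge c$ on the convex hull of the two segments. This proves (i). Fix points $z_\pm$ in these segments.

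For (ii), suppose first that $\rho(1+|u|)>c_0/2$. The supremum is then at most $C\rho(1+|u|)e^{-c|u|}$, by (1).

Otherwise take $s'>s$, the other case being symmetric. Write
$$(s',u)=(1-\tau_1)(s,u_1)+\tau_1z_+,\qquad (s,u_2)=(1-\tau_2)(s',u)+\tau_2z_-,$$
where $\tau_i\le\rho(1+|u|)/c_0\le1/2$. Log-concavity and $f\le C$ give
$$f(s',u)\ge(1-C\tau_1)f(s,u_1),\qquad f(s,u_2)\ge(1-C\tau_2)f(s',u).$$
Every $y$ between $u$ and $u_i$ satisfies
$$|u|\le2|y|+C,\qquad |y-u|\le C\rho(1+|y|)^2.$$
So the supremum is at most $C\rho(1+|u|)e^{-c|u|}$ plus the variation of $f(s,\cdot)$ over such $y$. By Fubini's theorem, the weighted integral of this variation is at most
$$C\rho\int(1+|y|)^6\,|d_yf(s,y)|.$$
This is at most $C\rho$, because $f(s,\cdot)$ is unimodal and obeys (1).

In the normal case, use $|\partial_sf(s,u)|\le Ce^{-c|u|}$ directly. ∎

Let $(X',Y')$ be an independent copy of $(X,Y)$, and put
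$$q(\beta)=P(\beta^TX>\beta^TX'\mid Y=1,\ Y'>1).$$
Then $q(\beta)\le1-D(\beta)$.

**Lemma 2.** *For unit $\beta$, we have $\|\beta-\beta_0\|\le C\{q(\beta)^{1/2}+q(\beta_0)^{1/2}\}$.*

*Proof.* Let $H_\beta$ be the halfspace on which $\beta^TX$ is below its $\pi_1$-quantile. The probabilities $P(Y=1,X\notin H_\beta)$ and $P(Y>1,X\in H_\beta)$ are equal, and their product is at most $q(\beta)$. Hence
$$P(X\in H_\beta\triangle H_{\beta_0})\le2q(\beta)^{1/2}+2q(\beta_0)^{1/2}.$$

Work in a plane containing $\beta$ and $\beta_0$. Let $o$ be the centre of the disc of Lemma 1(i), which lies on the boundary of $H_{\beta_0}$. If $\beta^Tz<0<\beta_0^Tz$, the two halfspaces disagree at one or both of $o+z$ and $o-z$. Such $z$ fill a sector whose angle is the angle between $\beta$ and $\beta_0$. The displayed probability is therefore at least $c\|\beta-\beta_0\|$. ∎

### A.2 Proof of Theorem 1

Part (a) follows from Lemma 2. For (b), put $\eta=1-h$ and fix a unit vector $v\perp\beta_0$. Let $\beta_t=\beta_0+tv$, with $|t|\le1$ and $0<\lambda\le2$. Write $\bar g_\lambda=1-g_\lambda$, $\bar D_\lambda=1-D_\lambda$ and $\bar D=1-D$. Let $\zeta$ have distribution function $g$.

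**Step 1: a decomposition.** For $k<l$ put $Q_{kl}(\beta)=E\bar g_\lambda\{\beta^T(X_l-X_k)\}$. Define $L_\lambda$ and $R_\lambda$ by
$$L_\lambda=\sum_{j=1}^{M-1}\frac{A_j}{\pi_j\pi_{j+1}},\qquad A_j=\sum_{k\le j<l}\pi_k\pi_lQ_{kl},\qquad \bar D_\lambda=L_\lambda+R_\lambda.\tag{4}$$
On expanding $\prod_j\{1-\bar g_\lambda(\beta^TZ_j)\}$, the terms $Q_{j,j+1}$ cancel from $R_\lambda$. So $R_\lambda$ is a linear combination, with bounded coefficients, of terms of two types:

- (I) $Q_{kl}$ with $l\ge k+2$;
- (II) $E\prod_{j\in J}\bar g_\lambda(\beta^TZ_j)$ with $|J|\ge2$.

For $M=2$ there are no such terms. The limit $L_0$ as $\lambda\to0$ satisfies $\bar D\le L_0\le C\bar D$.

**Step 2: the nonlinear part has a small slope.** We claim that
$$\Big|\frac d{dt}R_\lambda(\beta_t)\Big|\le C\chi\{\bar D(\beta_t)\}+C\chi(\lambda).\tag{5}$$
Write $S_j=\beta_t^TX_j$ and $U_j=v^TX_j$.

The derivative of a term of type (I) is bounded by $E[g_\lambda'(S_l-S_k)|U_l-U_k|]$. Insert the inequality
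$$1\le I(S_{k+1}\le S_k)+I(S_{k+1}\ge S_l)+I(S_k<S_{k+1}<S_l).\tag{6}$$
The first two events each have probability at most $\bar D(\beta_t)$. For the first, integrate out $X_l$ by (2) and then apply (3). For the second, do the same with $X_k$. Each contributes at most $C\chi\{\bar D(\beta_t)\}$. For the third, integrating out $X_{k+1}$ gives a factor $C|S_l-S_k|$, and (2) bounds the result by $C\lambda$.

The derivative of a term of type (II) is bounded by a sum of terms
$$E[g_\lambda'(\beta_t^TZ_j)\,|v^TZ_j|\,\bar g_\lambda(\beta_t^TZ_k)],\qquad j\ne k.$$
At least one of $X_j,X_{j+1}$ does not occur in $Z_k$. Integrate it out by (2). Then apply (3), using $E\bar g_\lambda(\beta_t^TZ_k)\le\bar D(\beta_t)+C\lambda$. This proves (5).

**Step 3: linearity in the outcome.** Now let $(S,U)=(\beta_0^TX,v^TX)$, with density $f$ and independent copy $(S',U')$. Fix $j$ and put $B(s,u)=P(Y>j\mid S=s,U=u)$. Then
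$$A_j(\beta_t)=E\big[\{1-B(S,U)\}B(S',U')\,\bar g_\lambda\{S'-S+t(U'-U)\}\big].$$
Since $\bar g_\lambda(x)+\bar g_\lambda(-x)=1$, the part that is quadratic in $B$ equals $-(EB)^2/2$ for all $t$. Hence
$$\frac d{dt}A_j(\beta_t)=-E[B(S',U')\Psi_t(S',U')],\tag{7}$$
where
$$\begin{aligned}\Psi_t(s',u')&=E\big[g_\lambda'\{s'-S+t(u'-U)\}(u'-U)\big]\\&=E\int f\{s'+t(u'-u)-\lambda\zeta,\ u\}\,(u'-u)\,du.\end{aligned}$$
By (2), $|\Psi_t(s',u')|\le C(1+|u'|)$.

Choose $a$ with $P(S\le a)=P(Y\le j)$. Split $B=B_0+B_1+B_2$, where
$$B_0=I(s>a),\qquad B_1=(B-B_0)I(|s-a|\le c_0).$$
The probabilities $P(Y\le j,S>a)$ and $P(Y>j,S\le a)$ are equal, and their product is at most $\eta$. So $E|B-B_0|\le2\sqrt\eta$. Also,
$$P(Y\le j,\ S>a+c_0)\,P(Y>j,\ a<S\le a+c_0)\le\eta.$$
For small $\eta$ the second factor is at least $c$, by Lemma 1(i). The same argument on the other side of $a$ gives $E|B_2|\le C\eta$.

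We treat the three contributions to (7) in turn.

*Contribution of $B_2$.* By (3), it is $O\{\chi(\eta)\}$.

*Contribution of $B_1$.* Apply Lemma 1(ii) at $s'$, with $\rho=|t|(1+|u'|)+\lambda|\zeta|$. For $|s'-a|\le c_0$ this gives
$$\Psi_t(s',u')=\int f(s',u)(u'-u)\,du+O\{(|t|+\lambda)(1+|u'|)^2\}.$$
By the Cauchy–Schwarz inequality, the contribution is $b_j+O\{\eta^{1/4}(|t|+\lambda)\}$. Here $b_j$ depends on neither $t$ nor $\lambda$, and $|b_j|\le C\eta^{1/4}$.

*Contribution of $B_0$.* The region where both scores exceed $a$ contributes zero, by antisymmetry. With $y=u'-u$, what remains is
$$-\int_{s\le a<s'}g_\lambda'(s'-s+ty)\,y\,f(s,u)f(s',u')\,ds\,ds'\,du\,du'.$$
Replace $f(s,u)$ by $f(a,u)$. To bound the error, bound $f(s',u')$ by $Ce^{-c|u'|}$ and integrate over $s'$. With $z=a-s$, this produces the factor
$$P(\lambda\zeta>z+ty)\le C(1+|y|)^3\min\{1,(\lambda+|t|)^3/z^3\}.$$
By Lemma 1(ii), the error is at most
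$$C\int_0^\infty z\min\{1,(\lambda+|t|)^3/z^3\}\,dz\le C(\lambda+|t|)^2.$$
Replacing $f(s',u')$ by $f(a,u')$ costs the same.

After both replacements, integration over $s,s'$ gives $\Lambda(ty)$, where $\Lambda(x)=E(\lambda\zeta-x)_+$. By symmetry of $\zeta$, $\Lambda(x)-\Lambda(-x)=-x$. Symmetrizing in $u,u'$ therefore yields $\kappa_jt$, with
$$\kappa_j=\frac12\iint(u'-u)^2f(a,u)f(a,u')\,du\,du'.$$
The function $f(a,\cdot)$ obeys (1) and has integral at least $c$. Hence $c\le\kappa_j\le C$.

Summing over $j$, we find $b$ and $\kappa$, independent of $t$ and $\lambda$, with $|b|\le C\eta^{1/4}$, $c\le\kappa\le C$, and
$$\frac d{dt}L_\lambda(\beta_t)=b+\kappa t+O\{\chi(\eta)+\lambda+(\eta^{1/4}+|t|)|t|\}.\tag{8}$$

**Step 4: conclusion.** Integrate (8) and let $\lambda\to0$. This gives
$$\bar D(\beta_t)\le L_0(\beta_t)\le C(\eta+\eta^{1/4}|t|+t^2).$$
Considering $|t|\le\eta$ and $|t|>\eta$ separately shows that $\chi(\eta^{1/4}|t|)\le\chi(\eta)+C\eta^{1/5}|t|$. Also $\chi(t^2)\le C|t|^{3/2}$. So (5) and (8) give
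$$\frac d{dt}\bar D_\lambda(\beta_t)=b+\kappa t+O\{\chi(\eta)+\chi(\lambda)+(\eta^{1/5}+|t|^{1/2})|t|\}.\tag{9}$$

Integrate (9) and let $\lambda\to0$. Since $\bar D(\beta_t)\ge\bar D(\beta_0)$, letting $t\to0$ from both sides shows that $|b|\le C\chi(\eta)$. For $\eta\le c$ and $0\le t\le c$, it follows that
$$\frac d{dt}\bar D_\lambda(\beta_t)\ge ct-C\{\chi(\eta)+\chi(\lambda)\},\qquad h-D(\beta_t)\le C\{t^2+t\chi(\eta)\}.\tag{10}$$

A unit vector near $\beta_0$ has the form $\beta=\beta_t/N$, where $N=(1+t^2)^{1/2}$ and $t\ge0$ is comparable to $r$. The second inequality in (b) follows at once.

For the first, $\beta_0=N\beta-tv$ gives
$$\beta_0^TG_\lambda(\beta)=t\,v^T\nabla\bar D_\lambda(\beta)+(N-N^{-1})\,\beta^T\nabla D_\lambda(\beta).$$
By (2), $|\beta^T\nabla D_\lambda(\beta)|\le C\lambda$. Moreover $\nabla\bar D_\lambda(\beta)=N\nabla\bar D_{N\lambda}(\beta_t)$. Apply (10) with bandwidth $N\lambda$.

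Finally, suppose that $M=2$ and $X$ is normal. Then $R_\lambda=0$, and Lemma 1(ii) allows us to take $B_1=B-B_0$ and $B_2=0$. No term $\chi(\eta)$ arises, and the argument gives $b=0$. ∎

### A.3 Proof of Theorem 2

Put $\eta=1-h$ and $\Delta=(d\log n/\sqrt n)^{1/2}$. We may assume $\eta,\Delta\le c$, since otherwise the bound is trivial. Then $n\ge Cd^2$.

Log-concave variables have bounded kurtosis. Chebyshev's inequality in the Frobenius norm therefore shows that A3 holds after Step 1, with probability $0.99$. Condition on that step. With probability $0.99$, every category has at least $cn$ of the remaining observations.

We use Hoeffding's representation [27, Section 5]. A multi-sample U-statistic of this kind is an average of means of at least $cn$ independent copies of its kernel. Bounds on expectations of convex functions of such means therefore carry over to it.

**Starting value.** For unit $\beta$, let $W$ have the law of $\beta^T(X'-X)$ given $Y=1$ and $Y'>1$. Put $\nu(\beta)=E(-W)_+$ and $\mu(\beta)=EW$. The density and second moment of $W$ are bounded, so
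$$cq^2\le\nu\le Cq^{1/2},\qquad c-2\nu\le\mu\le C.$$
By symmetrization and contraction, the sample versions $\widehat\nu,\widehat\mu$ are uniformly within $C\sqrt{d/n}\le C\Delta$ of $\nu,\mu$, with probability $0.99$.

Step 2 minimizes $\widehat\nu/\widehat\mu$ over $\widehat\mu>0$. At $\beta_0$ this ratio is at most $C(\sqrt\eta+\Delta)$. The starting value therefore has $q^2\le C(\sqrt\eta+\Delta)$. By Lemma 2, it lies in the neighbourhood of Theorem 1(b).

**Sampling error of the gradient.** For orthonormal $\beta,v$, the kernel $\phi$ of $v^T\widehat G_\lambda(\beta)$ satisfies
$$|\phi|\le\sum_jg_\lambda'(\beta^TZ_j)\,|v^TZ_j|.$$
By (2), $E|\phi|^m\le C^mm!\,\lambda^{1-m}$ for $m\ge1$. In particular $\|G_\lambda\|\le C$.

Bernstein's inequality bounds the deviation by
$$C\{(x/(n\lambda))^{1/2}+x/(n\lambda)\}$$
with probability at least $1-2e^{-x}$. Take $x=Cd\log n$, and apply a union bound over an $n^{-3}$-net of orthonormal pairs.

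The kernel is Lipschitz in $(\beta,v)$ with constant $C\lambda^{-2}(1+\sum_j\|X_j\|^2)$, whose mean is at most $Cnd$. Markov's inequality controls the error between net points. With probability $0.98$ we obtain
$$\sup_{\|\beta\|=1}\|\widehat G_\lambda(\beta)-G_\lambda(\beta)\|\le C\Delta.$$

**Iteration.** Since $\widehat G_\lambda(\beta)\perp\beta$, the normalization in Step 3 is a projection onto the unit ball. It cannot increase the distance to $\beta_0$. Let $r$ and $r_+$ be the distances before and after an update. Using Theorem 1(b) and $\lambda+\chi(\lambda)^2\le C\Delta^2$, we get
$$r_+^2\le r^2-2\lambda\beta_0^T\widehat G_\lambda(\beta)+C\lambda^2\le(1-c\lambda)r^2+C\lambda\{\chi(\eta)^2+\Delta^2\}.$$
For small $\eta$ and $\Delta$, the iterates stay in the neighbourhood. After $n$ updates,
$$r^2\le e^{-c\sqrt n}+C\{\chi(\eta)^2+\Delta^2\}\le C\{\chi(\eta)^2+\Delta^2\}.\tag{11}$$
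The second inequality of Theorem 1(b) finishes the proof. In the two-category normal case, $\chi(\eta)$ is absent throughout the iteration. ∎

### A.4 The hard distributions

Let $M\ge3$ and $X\sim N(0,I_d)$, and let $T$ be the first coordinate of $X$. Let $\Phi$ be the standard normal distribution function. Take a small $w>0$ and $w'\in\{0,w\}$.

Define the law $P_0$ as follows. For $j\ge4$, set $Y=j$ when $M\Phi(T)\in(j-1,j]$. Divide the remaining range $(0,3]$ of $M\Phi(T)$ into seven consecutive intervals. On each interval, draw $Y$ uniformly from the categories listed.

| Interval | pure | buffer | window | pure | window | buffer | pure |
|---|---|---|---|---|---|---|---|
| Length | $1-2w-2w'$ | $2w'$ | $3w$ | $1-2w$ | $3w$ | $2w'$ | $1-2w-2w'$ |
| Categories | 1 | 1, 3 | 1, 2, 3 | 2 | 1, 2, 3 | 1, 3 | 3 |

All prevalences under $P_0$ equal $1/M$.

Next let $\omega\ge C$, $\delta>0$ and $\varphi\in\{0,\pi/2,\pi,3\pi/2\}$. Let $\psi:\mathbb R\to\mathbb C$ be measurable with
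$$|\psi(u)-\tfrac12e^{i\omega u}|\le e^{-\omega^2/8}\quad\text{for all }u,\tag{12}$$
so that $|\psi|\le1$. For a unit vector $v$ with first coordinate zero, let $P_v$ agree with $P_0$ except in the two windows. There, set
$$P_v(Y=j\mid X)=\tfrac13\Big[1+\operatorname{Re}\{e^{i(\varphi+T/\delta-2\pi j/3)}\psi(v^TX)\}\Big],\qquad j=1,2,3.$$
For small $w$, all prevalences are at least $1/(2M)$.

**Lemma 3.** *Let $w\le c$ and $\omega\ge C$, and let $c_1$ be a sufficiently small constant. In each case below there are a number $H\ge1-4w$ and a phase $\varphi$ such that every score has HUM at most $H$ under $P_0$, while $h\ge H+cw\delta$ under every $P_v$.*

*(i) $w'=0$ and $\delta=c_1w/\omega^2$.*

*(ii) $M=3$, $w'=w$, $\omega\sqrt{\log\omega}\le c/w$ and $\delta=c_1w/(\omega\sqrt{\log\omega})$.*

*Proof.* Put $\theta=\omega\delta\le w$, and consider the linear score $S=T+\theta v^TX$. Let $\bar H$ be its HUM under $P_0$.

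**All scores under $P_0$.** Take any score and break ties at random, which cannot lower the HUM. On the windows and buffers, categories 1 and 3 have the same sub-distribution, of mass $W=2w+2w'$. Let $u(s)\in[0,W]$ be the part of this mass ranked below $s$. Writing $S_j$ for the score in category $j$, we have
$$P(S_1<s)P(S_3>s)\le\{1-W+u(s)\}\{1-u(s)\}=(1-W/2)^2-\{u(s)-W/2\}^2.\tag{13}$$

In case (ii), take $H=(1-W/2)^2$.

In case (i), category 2 shares the same sub-distribution on the windows. Given that its subject lies in a window, $u(S_2)$ is uniform on $[0,W]$. So we can take $H=(1-W/2)^2-W^3/12$, and the score $T$ attains this value.

In both cases $H\ge1-4w$.

**The cost of tilting in case (i).** Under $P_0$, the score $S$ is $T$ plus independent $N(0,\theta^2)$ noise. The category densities $f_j$ of $T$ are bounded and have bounded total variation. For a bounded Lipschitz function $A$, the heat equation and one integration by parts give
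$$\Big|\int A\,\{f_j*N(0,\theta^2)-f_j\}\Big|\le\tfrac12\theta^2\operatorname{Lip}(A)\operatorname{TV}(f_j).$$
The probability of correct ordering, given one subject's score, is a $C$-Lipschitz function of that score. Adding the noise to one category at a time gives $\bar H\ge H-C\theta^2$.

**The cost of tilting in case (ii).** The buffers separate category 2 from the two outer pure intervals by a distance $cw$. The probability that the noise reverses such a pair is at most $C\theta^2e^{-cw^2/\theta^2}$. This also bounds the expected slack in (13) at $s=S_2$.

Next, $|u(s)-W/2|$ is at most the shared mass from the left side ranked above $s$, plus that from the right side ranked below $s$. Each side has length $O(w)$ and the densities are bounded. So $E|u(S_2)-W/2|\le Cw(w+\theta)$. Since $|u-W/2|\le2w$, we get
$$\bar H\ge H-Cw^3-C\theta^2e^{-cw^2/\theta^2}.$$

**The gain under $P_v$.** Let $\bar f_j$ be the density of $S$ in category $j$ under $P_0$. Put
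$$m(s)\,ds=(M/3)\,P(T\text{ is in a window},\ S\in ds),\qquad\text{so that }\int m=2w.$$
For $j\le3$, the measure $MP_v(Y=j,S\in ds)$ has density
$$\bar f_j(s)+\operatorname{Re}\{e^{i(\varphi-2\pi j/3)}z(s)\},\qquad |z(s)-\tfrac12e^{is/\delta}m(s)|\le e^{-\omega^2/8}m(s).$$
For $j\ge4$ its density is $\bar f_j$.

By the arithmetic–geometric mean inequality, $\prod_j(M\pi_j)\le1$. The HUM of $S$ is therefore at least the integral of the product of these densities over $s_1<\dots<s_M$.

Average this integral over the four phases. The terms linear or cubic in $z$ vanish. Up to $O(w^2e^{-\omega^2/8})$, the average is
$$\bar H+\frac18\sum_{1\le j<l\le3}\iint_{s<s'}m(s)m(s')V_{jl}(s,s')\cos\Big\{\frac{s'-s}\delta-\frac{2\pi(l-j)}3\Big\}\,ds\,ds'.$$
Here $V_{jl}(s,s')$ is the $P_0$-probability that the other scores fall in the correct order when $S_j=s$ and $S_l=s'$.

The functions $m$ and $\bar f_j$ are convolutions of $N(0,\theta^2)$ with bounded functions of bounded variation. Hence
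$$\int_{-\infty}^{s'}|\partial_s^2(mV_{jl})|\,ds\le C/\theta.$$
Integrating twice by parts in $s$, each double integral equals
$$\delta\sin\frac{2\pi(l-j)}3\int m(s)^2V_{jl}(s,s)\,ds+O(w\delta^2/\theta).$$
We have $V_{13}(s,s)=0$ and $V_{23}\ge0$. On the left window, whose length is at least $cw$, we have $m\ge c$ and $V_{12}(s,s)\ge1/2$.

Since $\delta/\theta=1/\omega$ is small, one of the four phases gives
$$h\ge\bar H+cw\delta-Cw^2e^{-\omega^2/8}.$$
This phase does not depend on $v$.

In case (i), $\theta^2=c_1w\delta$, so the cost of tilting is absorbed for small $c_1$. In case (ii), $\theta=c_1w/\sqrt{\log\omega}$. For small $c_1$ the cost is then at most $Cw^3+Cw^2/\omega^2$, which is absorbed under the stated restrictions on $\omega$. In both cases the term $w^2e^{-\omega^2/8}$ is absorbed for $\omega\ge C$. ∎

### A.5 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Suppose that such an algorithm exists, and take CLWE observations $(V,\Theta)$ in dimension $d-1$. Use Lemma 3(i) with
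$$w=d^{-2/\alpha},\qquad \omega=2\sqrt{2\pi(d-1)},\qquad \psi(u)=\tfrac12e^{i\omega u}.$$
The gap is $\gamma=cw\delta\ge cw^2/d$.

For each observation, draw $T\sim N(0,1)$ and set $X=(T,V)$. Outside the windows, draw $Y$ as under $P_0$. Inside them, draw $Y=j\in\{1,2,3\}$ with probability
$$\tfrac13\{1+\cos(\Theta+\varphi+T/\delta-2\pi j/3)\}.$$
If $\Theta$ is uniform and independent of $V$, the resulting law is $P_0$. Otherwise it is $P_v$, because $Ee^{i\xi}=1/2$.

For large $d$ we have $4w\le\eta$ and $K(4w)^{2+\alpha}\le\gamma/4$. Run the algorithm with $\varepsilon=\gamma/4$ for each of the four phases, stopping at its time bound.

Under $P_v$, the run with the good phase returns a score with HUM at least $H+\gamma/2$, with probability $2/3$. Under $P_0$, every score has HUM at most $H$. Polynomially many fresh observations distinguish these cases, and repetition makes the error probability small. This solves CLWE in polynomial time, contrary to lattice hardness.

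For the last assertion, take $\lambda=n^{-1/2}$. Hoeffding's inequality, the net argument of Section A.3 and the bound $|D_\lambda-D|\le C\lambda$ give, for $n\ge Cd^2$ and with probability $0.95$,
$$\sup_{\|\beta\|=1}|\widehat D_\lambda(\beta)-D(\beta)|\le C\sqrt{d\log n/n}.$$
A polynomial-time global optimizer would therefore give an algorithm of the excluded kind, with $K=0$. ∎

**Proof of Theorem 4.** Let $w=\eta/4$ and $p=9k$. Let $\omega^2=Ck$, with $C$ large enough that $\omega^2\ge12p$.

*Matching moments.* Let $U\sim N(0,1)$. The squared modulus of the $l$th normalized Hermite coefficient of $e^{i\omega U}$ is $e^{-\omega^2}\omega^{2l}/l!$. The sum of these over $l<p$ is at most $2^pe^{-\omega^2/2}$.

For a real polynomial $Q$ of degree below $p$, Gaussian hypercontractivity gives $\|Q\|_4\le3^{p/2}\|Q\|_2$. By interpolation, $\|Q\|_2\le3^p\|Q\|_1$. Thus
$$|E\{e^{i\omega U}Q(U)\}|\le(3\sqrt2)^pe^{-\omega^2/4}\|Q\|_1\le e^{-\omega^2/8}\|Q\|_1.$$
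Apply the Hahn–Banach theorem to the real and imaginary parts. This gives a function $\psi$ that satisfies (12) and is orthogonal to all such $Q$. With this $\psi$, Lemma 3 yields laws $P_v\in\mathcal G_d(\eta)$ with gaps of the two orders stated in the theorem.

*Correlations.* Put $\ell_v=dP_v/dP_0-1$, so that $|\ell_v|\le1$. Under $P_0$ and given $(T,Y)$, this is a function of the standard normal variable $v^TX$ with no Hermite terms of degree below $p$. Hence
$$|E_0\ell_v\ell_{v'}|\le|v^Tv'|^p.$$
A random choice gives $\exp(c_2\sqrt d)$ directions with $|v^Tv'|\le d^{-1/4}$ for $v\ne v'$, where $c_2>0$ is absolute. With $\tau=d^{-k}$, their correlations are at most $\tau^2/2$ for large $d$.

Suppose that a query $\phi$ has $E_v\phi-E_0\phi>\tau$ for $N$ of these directions. The Cauchy–Schwarz inequality gives $N^2\tau^2\le N+N^2\tau^2/2$, so $N\le2/\tau^2$. Counting both signs, $E_0\phi$ is a valid answer for all but $4/\tau^2$ directions.

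*Conclusion.* Fix the algorithm's randomness and answer every query by $E_0\phi$. It returns a score $s$ that does not depend on $v$.

Append $O(1/\tau)$ queries of the forms $I\{Y=j,s(X)\le x\}$ and $I\{Y=j,s(X)<x\}$. Here $x$ runs over a quantile grid of mesh $\tau$ for $s(X)$, whose pooled law is the same for all $v$. If all answers are valid for $P_v$, the category distribution functions of $s$ differ from those under $P_0$ by at most $C\tau$. The HUM of $s$ is then at most $H+C\tau$.

For large $d$, $C\tau$ is less than half the gap. If there are at most $\exp(c_2\sqrt d/2)$ queries, all answers are valid for a proportion $1-o(1)$ of the directions. Averaging over the algorithm's randomness gives a $v$ for which the success probability is $o(1)$. ∎

### A.6 Proof of Theorem 5

**Lemma 4.** *Assume A2, $X\sim N(0,I_d)$ and $1\le\|\beta\|\le2$. Adding independent $N(0,\sigma^2)$ noise to each subject's score $\beta^TX$ changes the HUM by at most $C\sigma\{\sigma+\bar D(\beta)\}$.*

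*Proof.* Use the decomposition (4), with indicators in place of $g_\lambda$. By the symmetry argument that gave (7), the value of $A_j$ for the noisy score is a constant minus
$$E\big[I(Y>j)\,\Phi\{\beta^TX/(\|\beta\|^2+2\sigma^2)^{1/2}\}\big].$$
So the noise changes $A_j$ by $O(\sigma^2)$.

Let $S_j=\beta^TX_j$ and let $N_j$ be the noise variables. The order of subjects $k,l$ can change only on the event
$$F_{kl}=\{|S_k-S_l|\le|N_k-N_l|\}.$$
For $l\ge k+2$, inequality (6) and the boundedness of the densities give $P(F_{kl})\le C\sigma\{\bar D(\beta)+\sigma\}$. This handles the terms of type (I).

The event in a term of type (II) can change only if, for some $j\ne k$, $F_{j,j+1}$ occurs together with either $S_k\ge S_{k+1}$ or $F_{k,k+1}$. Integrate out a member of the first pair that is not in the second. The same bound results. ∎

**Localization and smoothing.** By (11), we can compute in polynomial time a unit vector $\beta_1$ such that $\beta_0$ is a positive multiple of $\beta_1+z_0$, where $z_0\perp\beta_1$ and $\|z_0\|\le\rho:=C\chi(\eta)$. Choose coordinates with $\beta_1$ as the first axis, and write $X=(T,X_\perp)$.

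Put $\sigma=\varepsilon/\eta$, so that $\sigma\le\eta\le\rho\le1$ and $\sigma^2\le\varepsilon$. With independent standard normal $(N_1,N_\perp)$, define
$$\widetilde X=\left(\frac{T+\sigma N_1}{(1+\sigma^2)^{1/2}},\ \frac{X_\perp+(\sigma/\rho)N_\perp}{(1+\sigma^2/\rho^2)^{1/2}}\right)\sim N(0,I_d).$$
For $\|z\|\le\rho$, let $\widetilde D(z)$ be the HUM of the score
$$T+\sigma N_1+z^T\{X_\perp+(\sigma/\rho)N_\perp\}.$$
This score is linear in $\widetilde X$. It also equals $(\beta_1+z)^TX$ plus noise of standard deviation at most $2\sigma$. By Lemma 4,
$$\widetilde D(z_0)\ge h-C\varepsilon,\qquad\text{and}\qquad\widetilde D(z)\ge h-C\varepsilon\ \Rightarrow\ D(\beta_1+z)\ge h-C'\varepsilon.\tag{14}$$

**Dimension reduction.** Let $p_j(x)=P(Y=j\mid\widetilde X=x)$, and put
$$\Gamma=\sum_jE\{\nabla_\perp p_j(\widetilde X)\nabla_\perp p_j(\widetilde X)^T\}.$$
Consider a normalized Hermite polynomial $Q$ of degree $l_1$ in the first coordinate and total degree $l$ in the others. Its coefficient in $p_j$ is
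$$(1+\sigma^2)^{-l_1/2}(1+\sigma^2/\rho^2)^{-l/2}\,E\{I(Y=j)Q(X)\}.$$
By Parseval's identity, $\operatorname{tr}\Gamma\le C\rho^2/\sigma^2\le C\varepsilon^{-2}$.

Keep only the terms with
$$l_1\le C\sigma^{-2}\log(1/\varepsilon),\qquad l\le l_*:=C(\rho/\sigma)^2\log(1/\varepsilon).$$
This changes $\nabla_\perp p_j$ by at most $\varepsilon^{10}$ in $L^2$. There are at most $d^{l_*}\mathrm{poly}(1/\varepsilon)$ remaining coefficients, and each is estimated by a sample mean of terms with variance at most one. In time $d^{O(l_*)}\mathrm{poly}(1/\varepsilon)$ we therefore obtain $\widehat\Gamma$ with $\|\widehat\Gamma-\Gamma\|\le\varepsilon^2$, with probability $0.99$.

Let $\mathcal V$ be the span of the eigenvectors of $\widehat\Gamma$ with eigenvalues at least $2\varepsilon^2$. Then $\dim\mathcal V\le C\varepsilon^{-4}$. Every unit vector $v$ orthogonal to $\mathcal V$ and $\beta_1$ has $v^T\Gamma v\le3\varepsilon^2$.

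By the Gaussian Poincaré inequality, each $p_j$ is within $C\varepsilon$ in $L^2$ of its average along $v$. Hence replacing $v^T\widetilde X$ by an independent standard normal variable changes any HUM by at most $C\varepsilon$. For $z\in\mathcal V$, it follows that $\widetilde D(z+tv)$ is within $C\varepsilon$ of a quantity that does not depend on $v$.

**Search.** Fix one such vector $v_1$, or take $v_1=0$ if there is none. Rotate the component of $z_0$ outside $\mathcal V$ onto $v_1$. By (14), the ball of radius $\rho$ in $\mathcal V+\mathbb Rv_1$ contains a point $z$ with $D(\beta_1+z)\ge h-C\varepsilon$.

The function $D$ is $C$-Lipschitz on the sphere, because $\|G_\lambda\|\le C$ for all $\lambda$. So an $\varepsilon$-net of this ball contains such a point as well. The net has $2^{\mathrm{poly}(1/\varepsilon)}$ elements. Select the one with the largest empirical HUM on a fresh sample of size $\mathrm{poly}(1/\varepsilon)$. By Hoeffding's inequality, this loses at most a further $\varepsilon$, with probability $0.99$.

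Finally, $l_*\le C(\eta^2/\varepsilon)^2\log^3(1/\varepsilon)$. Rescaling $\varepsilon$ by a constant completes the proof. ∎
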